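\documentclass{amsart}
\usepackage{amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{W^{-\alpha,p}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Best $N$-point approximation of measures]{Best $N$-point approximation of measures in~$W^{-\alpha,p}$ in high dimensions}
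\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $2<p<\infty$, $q=p/(p-1)$ and $\alpha\geq d/q+1$. In the heat kernel norm on~$\W(\R^d)$, the empirical measure of $N$ i.i.d.\ samples has error $O(N^{-1/2})$. We determine how far this can be improved, in the worst case over probability measures, by choosing the points and their real weights freely. We give an explicit formula for the optimal error, relative to the norm of a point mass, which holds for all~$N$ and~$d$ up to a factor~$C_pd^4$. The optimal rate is~$N^{-1/q}$, but every rate~$N^{-1/2-\eta}$ with~$\eta>0$ forces a constant that is exponential in~$d$. For the rate~$N^{-1/q}$ the best constant is, up to the same factor, the reciprocal of the Babenko--Beckner constant. When $0<\alpha\leq d/q-1$, the same formula holds for Gaussian regularizations.
\end{abstract}
\maketitle

\section{Introduction.}

\subsection{Main Results}
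Let $p\in(2,\infty)$ and $q=p/(p-1)$. Iyer and Venkatraman~\cite{IV25} compare a probability measure~$\mu$ on~$\R^d$ with the empirical measure of $N$ i.i.d.\ samples, using a heat kernel norm on~$\W$ that we recall in Section~\ref{s:main}. For $\alpha>d/q$ they bound the error by
\begin{equation}\label{e:IV}
  \frac{C_p\,d^{1/p}}{\sqrt N}\norm{\delta_0}_{\W}\,,
\end{equation}
with no assumption on~$\mu$. A measure with two atoms shows that the exponent~$1/2$ is sharp for independent samples. We ask whether any other choice of $N$ points, with any weights, can do better.

Let $\cA_N$ be the set of signed measures $\sum_{i=1}^Nc_i\delta_{y_i}$ with $c_i\in\R$ and $y_i\in\R^d$, and define
\begin{equation}\label{e:Q}
  Q_N:=\sup_\mu\inf_{\nu\in\cA_N}\frac{\norm{\nu-\mu}_{\W}}{\norm{\delta_0}_{\W}}\,,
\end{equation}
where the supremum is over all probability measures on~$\R^d$. Let $\overline Q_N$ be the same quantity with the weights restricted to $c_i=1/N$. A lower bound for~$Q_N$ applies to every sampling scheme and quadrature rule, even one that knows~$\mu$.

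The answer involves the two increasing functions
\[
  h(n):=\int_0^n\ln\frac{x+1}{x}\,dx\,,\qquad
  \psi(n):=\int_0^n\ln\frac{x+1/q}{x+1/p}\,dx\,,\qquad n\geq0\,.
\]
For real $N\geq1$ we set
\begin{equation}\label{e:R}
  R(N):=\frac1{\sqrt N}\exp\Big(-d\,\Lambda\Big(\frac{\ln N}{d}\Big)\Big)\,,
  \quad\text{where}\quad \Lambda:=\tfrac12\,\psi\circ h^{-1}\,.
\end{equation}

\begin{theorem}\label{t:main}
Let $p\in(2,\infty)$. There is a constant~$C_p$, depending only on~$p$, such that for all $d,N\in\N$ and $\alpha\geq d/q+1$ we have
\[
  \frac{R(N)}{C_p\,d^4}\leq Q_N\leq\overline Q_N\leq C_p\,d\,R(N)\,.
\]
\end{theorem}

For fixed~$d$, the function $R(N)$ is of order~$N^{-1/q}$, which beats~\eqref{e:IV}. However, $\Lambda(\rho)=o(\rho)$ as $\rho\to0$, and so $R(N)=N^{-1/2-o(1)}$ as long as $\ln N=o(d)$. The cost of each improvement in the exponent is given by the Legendre transform $\Lambda^*(\eta):=\sup_{\rho\geq0}(\eta\rho-\Lambda(\rho))$.

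\begin{corollary}\label{c:constant}
Let $p\in(2,\infty)$ and $\alpha\geq d/q+1$. Let $K_d(\eta)$ be the least constant such that $Q_N\leq K_d(\eta)N^{-1/2-\eta}$ for all $N\in\N$. If $\eta>\frac12-\frac1p$, then $K_d(\eta)=\infty$. If $0<\eta\leq\frac12-\frac1p$, then $0<\Lambda^*(\eta)<\infty$ and
\[
  \frac{e^{d\Lambda^*(\eta)}}{C_p\,d^4}\leq K_d(\eta)\leq C_p\,d\,e^{d\Lambda^*(\eta)}\,.
\]
At the endpoint $\eta=\frac12-\frac1p$, which is the rate~$N^{-1/q}$, we have
\begin{equation}\label{e:B}
  e^{d\Lambda^*(\eta)}=B^d\,,\quad\text{where}\quad B:=\Big(\frac{p^{1/p}}{q^{1/q}}\Big)^{1/2}>1\,.
\end{equation}
\end{corollary}

Thus $1/2$ is the largest exponent that any method can achieve with a constant that is subexponential in~$d$. The number $B^{-d}$ is the Babenko--Beckner constant, the norm of the Fourier transform from~$L^q(\R^d)$ to~$L^p(\R^d)$ (see~\cite{Bec75}).

For $\alpha\leq d/q$ point masses have infinite norm, and we regularize as in~\cite{IV25}. Let $\varPhi_\e$ be the heat kernel at time~$\e$, and write $u^\e=u*\varPhi_\e$. Define $Q_N^\e$ and $\overline Q_N^\e$ by replacing the ratio in~\eqref{e:Q} with $\norm{\nu^\e-\mu^\e}_{\W}/\norm{\varPhi_\e}_{\W}$.

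\begin{theorem}\label{t:reg}
Let $p\in(2,\infty)$ and $0<\alpha\leq d/q-1$. For all $\e>0$ and $N\in\N$,
\[
  \frac{R(N)}{C_p\,d^4}\leq Q_N^\e\leq\overline Q_N^\e\leq C_p\,d^2R(N)\,.
\]
\end{theorem}

We have not optimized the powers of~$d$ in these theorems. They matter when $N$ is only polynomial in~$d$, and in that range an explicit example gives a better lower bound.

\begin{theorem}\label{t:cube}
Let $p\in(2,\infty)$ and $\alpha>d/q$, and suppose $k,N\in\N$ satisfy $2N\leq\binom dk$. There is a cube of dimension at most~$d$ such that the uniform measure~$\mu$ on its vertices satisfies
\[
  \norm{\nu-\mu}_{\W}\geq\Big(1-\frac d{q\alpha}\Big)^{1/2}\frac{\norm{\delta_0}_{\W}}{C_p(4p)^k\sqrt N}
  \qquad\text{for every }\nu\in\cA_N\,.
\]
\end{theorem}

For instance, if $\alpha\geq d$, $k$ is fixed and $2N\leq\binom dk$, then no rule improves on $N^{-1/2}\norm{\delta_0}_{\W}$ by more than a constant factor. In all our lower bounds the measure~$\mu$ depends on~$N$.

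\begin{remark}\label{r:small}
The bound~\eqref{e:IV} is stated in~\cite{IV25} for all $p\in(1,\infty)$, but it cannot hold uniformly in~$\mu$ when $p<2$. Indeed, $Q_N\geq cN^{-1/q}$ with $c>0$ independent of~$N$ (see Remark~\ref{r:smallProof}), and now $1/q<1/2$. This is the familiar obstruction for spaces of type~$p$; compare~\cite{DGDS97}. Our proofs use none of the estimates in~\cite{IV25}.
\end{remark}

\subsection{Motivation and literature review}
The interest of~\eqref{e:IV} lies in its mild dependence on the dimension. To judge whether it can be improved one therefore has to track $N$ and~$d$ together. The fixed dimensional exponent~$1/q$ is no surprise, since it is the exponent for $N$-term approximation of the $\ell^1$ ball in~$\ell^p$. The content of Theorem~\ref{t:main} is the dependence on~$d$.

Approximation by independent samples at the rate~$N^{-1/2}$ in spaces of type~$2$ goes back to Maurey~\cite{Pis81}. Improvements by discrepancy methods for general bounded sets in~$\ell^p$ are studied by Reis and Rothvoss~\cite{RR22}. When the dimension is fixed and the measure is regular, sharp rates for optimal points are known; see~\cite{BCC14} for Sobolev spaces on compact manifolds, and~\cite{CFFM26} for energy distances.

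The closest earlier work that we know concerns coresets for Gaussian kernel density estimates. This is our problem with $p=\infty$ and a single time scale. Phillips and Tai~\cite{PT20} show that $O(\delta^{-1}\sqrt{d\ln(1/\delta)})$ points give error~$\delta$, and they prove a nearly matching lower bound for coresets. See~\cite{Tai20,BR23} for refinements. So at $p=\infty$ the rate~$N^{-1/q}$ holds, up to a logarithm, with constant~$O(\sqrt d)$. At $p=2$ it holds with constant~$1$, by independent sampling. One might expect a polynomial constant in between. Corollary~\ref{c:constant} shows that the constant is exponential for every intermediate~$p$, with a base~$B$ that tends to~$1$ at both ends. We know of no earlier result that identifies this growth or the function~$\Lambda$.

Several of our tools are standard. The use of sign patterns to bound nonlinear approximation from below is due to Warren~\cite{War68}; see also~\cite{Mai99}. Our rounding procedure follows the iterative methods of Beck and Fiala~\cite{BF81} and Bansal~\cite{Ban10}. To make the two bounds meet we need a sharp Schatten norm bound for the heat semigroup (Lemma~\ref{l:schatten}). For integer exponents it is an instance of Lieb's theorem on Gaussian maximizers~\cite{Lie90}, and for exponent~$2$ it is Nelson's inequality~\cite{Nel73}. Related results for quantum channels appear in~\cite{DTG16}. We need all real exponents, and give a proof that combines rotation invariance, as in~\cite{Lie90}, with a tensorization argument of King~\cite{Kin03}.

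\subsection*{Plan of this paper}
Section~\ref{s:main} contains a general statement (Theorem~\ref{t:general}) and deduces Theorems~\ref{t:main} and~\ref{t:reg} and Corollary~\ref{c:constant} from it. The lower bounds, including Theorem~\ref{t:cube}, are proved in Section~\ref{s:lower}. The upper bound is proved in Section~\ref{s:upper}, apart from the Schatten norm bound, which occupies Section~\ref{s:schatten}. Elementary computations are collected in the appendix.

\section{Main results and proofs.}\label{s:main}

Unless stated otherwise, $p\in(2,\infty)$. We write $C$ for absolute constants and $C_p$ for constants depending only on~$p$. We set
\[
  \theta:=1-\frac2p=\frac2q-1\,,\qquad r:=\frac1\theta\,,
\]
so that $r$ is the H\"older conjugate of~$p/2$. Let $\varPhi_t(x)=(4\pi t)^{-d/2}e^{-\abs x^2/4t}$, $\varPhi_0=\delta_0$ and $P_tu=u*\varPhi_t$. The norm used in~\cite{IV25}, which comes from~\cite[Appendix~D]{AKM19}, is
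\[
  \norm u_{\W}:=\begin{dcases}
    \Big(\int_0^1t^{\frac{\alpha p}2-1}\norm{P_tu}_p^p\,dt\Big)^{1/p}&\alpha\notin\N\,,\\
    \norm[\Big]{\Big(\int_0^1t^{\alpha-1}\abs{P_tu}^2\,dt\Big)^{1/2}}_p&\alpha\in\N\,.
  \end{dcases}
\]
Here $\norm\cdot_p$ is the norm of~$L^p(\R^d)$. We will often use
\begin{equation}\label{e:PhiLp}
  \norm{\varPhi_t}_p=p^{-d/2p}(4\pi t)^{-d/2q}\,.
\end{equation}

Let $\alpha>0$ and $\e\geq0$, with $\e>0$ if $\alpha\leq d/q$. For $i\geq1$ define
\[
  s_i:=e^{-i/\alpha}+\e\,,\qquad
  \omega_i:=\frac{e^{-i/2}\norm{\varPhi_{s_i}}_p}{\max_{j\geq1}e^{-j/2}\norm{\varPhi_{s_j}}_p}\,,\qquad
  \kappa:=\sum_{i\geq1}\omega_i\,.
\]
By~\eqref{e:PhiLp}, $\kappa$ is finite. It counts the time scales that contribute to~$\norm{\varPhi_\e}_{\W}$, and our bounds depend on $\alpha$ and~$\e$ only through~$\kappa$.

\begin{theorem}\label{t:general}
Let $p\in(2,\infty)$, and let $\alpha$, $\e$ be as above. For every $N\in\N$,
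\[
  \frac{R(N)}{C_p\,d^3\sqrt\kappa}\leq Q_N^\e\leq\overline Q_N^\e\leq C_p\,\kappa R(N)\,.
\]
\end{theorem}

To apply this we use the next two lemmas, both proved in the appendix.

\begin{lemma}\label{l:kappa}
If $\alpha>d/q$, then $\kappa\leq3\alpha/(\alpha-d/q)$. If $\alpha\leq d/q-1$, then $\kappa\leq16d^2$.
\end{lemma}

\begin{lemma}\label{l:rate}
The function $G(N):=NR(N)^2$ is decreasing on~$[1,\infty)$, and $G(1)=1$. The function $N^\theta G(N)=(N^{1/q}R(N))^2$ increases strictly to~$B^{2d}$, and is at least $B^{2d}/4$ when $N\geq e^{dh(d)}$. Finally, $\Lambda(\rho)=o(\rho)$ as $\rho\to0$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:reg}, and Corollary~\ref{c:constant}]
Lemma~\ref{l:kappa} gives $\kappa\leq6d$ in the setting of Theorem~\ref{t:main}, and $\kappa\leq16d^2$ in that of Theorem~\ref{t:reg}. Both theorems thus follow from Theorem~\ref{t:general}.

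By~\eqref{e:R}, the supremum of $N^{1/2+\eta}R(N)$ over real $N\geq1$ is~$e^{d\Lambda^*(\eta)}$. Since $R$ is decreasing, restricting to integers changes it by a factor of at most~$2^{1/2+\eta}$. Lemma~\ref{l:rate} shows that $\Lambda^*(\eta)$ is positive for $\eta>0$, equals $\ln B$ for $\eta=\theta/2$, and is infinite for $\eta>\theta/2$. The corollary now follows from Theorem~\ref{t:main}.
\end{proof}

We prove Theorem~\ref{t:general} one scale at a time. For a finite signed measure~$u$, let
\[
  [u]_t:=\frac{\norm{P_tu}_p}{\norm{\varPhi_t}_p}\,,\qquad
  \norm u_*:=\Big(\sum_{i\geq1}\omega_i^2[u]_{s_i}^2\Big)^{1/2}\,.
\]

\begin{lemma}\label{l:scales}
For every finite signed measure~$u$,
\[
  \frac1{C_p\sqrt\kappa}\sup_i\omega_i[u]_{s_i}\leq\frac{\norm{u^\e}_{\W}}{\norm{\varPhi_\e}_{\W}}\leq C_p\norm u_*\,.
\]
\end{lemma}

\begin{proof}
Let $c_\alpha=(2/(\alpha p))^{1/p}$ if $\alpha\notin\N$, and $c_\alpha=\alpha^{-1/2}$ if $\alpha\in\N$. Since $\max_i\omega_i=1$ and $\sum\omega_i^2\leq\kappa$, it suffices to prove
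\begin{equation}\label{e:scales}
  \frac1{C_p}\sup_ie^{-i/2}\norm{P_{s_i}u}_p\leq\frac{\norm{u^\e}_{\W}}{c_\alpha}
  \leq\Big(e\sum_ie^{-i}\norm{P_{s_i}u}_p^2\Big)^{1/2}
\end{equation}
and apply it to both $u$ and~$\delta_0$.

Put $t_i=e^{-i/\alpha}$, and recall that $\norm{P_tu}_p$ decreases in~$t$. If $\alpha\notin\N$, the first inequality follows by integrating over $(0,t_i)$ only. The second follows by splitting $(0,1)$ into the intervals $(t_i,t_{i-1})$ and using $\ell^2\subset\ell^p$.

If $\alpha\in\N$, Minkowski's inequality gives $\norm{u^\e}_{\W}^2\leq\int_0^1t^{\alpha-1}\norm{P_{t+\e}u}_p^2\,dt$, and the same splitting proves the second inequality. For the first, let $\phi\in L^q$. The Cauchy--Schwarz and H\"older inequalities give
\begin{align*}
  \frac{e^{-i}}\alpha\langle P_{s_i}u,\phi\rangle
  &=\int_0^{t_i}t^{\alpha-1}\langle P_{t+\e}u,P_{t_i-t}\phi\rangle\,dt\\
  &\leq\Big(\frac{e^{-i}}\alpha\Big)^{1/2}\norm{u^\e}_{\W}\norm[\big]{\sup_{s>0}\abs{P_s\phi}}_q\,.
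\end{align*}
Stein's maximal theorem for symmetric diffusion semigroups~\cite[Chapter~III]{Ste70} bounds the last factor by $C_p\norm\phi_q$, and duality finishes the proof.
\end{proof}

Both bounds in Theorem~\ref{t:general} come from the spectrum of the harmonic oscillator, so we fix that notation here. Let $M_\beta=\exp(-\frac\beta2(-\Delta+\abs x^2))$. The Hermite functions of degree~$k$ are eigenfunctions of~$M_\beta$ with eigenvalue $e^{-\beta(k+d/2)}$, and Mehler's formula reads
\begin{equation}\label{e:mehler}
  M_\beta(x,y)=\frac1{(2\pi\sinh\beta)^{d/2}}\exp\Big(-\frac{(\abs x^2+\abs y^2)\cosh\beta-2x\cdot y}{2\sinh\beta}\Big)\,.
\end{equation}
Given $n>0$, define
\begin{equation}\label{e:param}
\begin{gathered}
  \tau=\frac1{2n+1}\,,\qquad b=h'(n)=2\artanh\tau\,,\qquad\beta=\psi'(n)=2\artanh(\theta\tau)\,,\\
  t=\frac\tau{q(1-\theta^2\tau^2)}\,,\quad\ \sigma=\frac{q\theta t}2\,,\quad\ 
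  \lambda=\sqrt{\frac{1-\tau^2}{1-\theta^2\tau^2}}\,,\quad\ g(x)=e^{-\theta\tau\abs x^2}\,.
\end{gathered}
\end{equation}
We identify functions with the corresponding multiplication operators. The following identities are checked in the appendix.

\begin{lemma}\label{l:identities}
With the notation~\eqref{e:param}, we have $t-\sigma=qt/2$ and
\begin{gather}
  M_\beta=g^{1/2}P_{2\sigma}g^{1/2}\,,\qquad\Tr M_b=e^{dh(n)-bd(n+1/2)}\,,\label{e:id1}\\
  M_{(\beta+b)/2}(x,y)=\lambda^{d/2}g(x)^{1/2}\,\varPhi_t(x-\lambda y)\,e^{-\tau\abs y^2/2}\,,\label{e:id2}\\
  \frac{e^{-\beta d(n+1/2)}\norm{\varPhi_{t-\sigma}}_2^2}{\norm g_r\norm{\varPhi_t}_p^2}=e^{-d\psi(n)}\,,\qquad
  \frac{(\tau/\pi)^{d/2}e^{-bd(n+1/2)}}{\lambda^d\norm{\varPhi_{t-\sigma}}_2^2}=e^{-dh(n)}\,.\label{e:id3}
\end{gather}
\end{lemma}

\section{Lower bounds.}\label{s:lower}

For $N\geq0$, with the convention $\cA_0=\{0\}$, define
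\[
  \cE_N:=\sup_\mu\inf_{\nu\in\cA_N}[\nu-\mu]_t\,.
\]
By dilation, $\cE_N$ does not depend on $t>0$. Choosing $i$ with $\omega_i=1$ in Lemma~\ref{l:scales} gives $Q_N^\e\geq\cE_N/(C_p\sqrt\kappa)$. The lower bound in Theorem~\ref{t:general} is therefore a consequence of the following.

\begin{proposition}\label{p:lower}
For every $N\in\N$ we have $\cE_N\geq R(N)/(Cd^3)$.
\end{proposition}

\subsection{Proof of Proposition~\ref{p:lower}}
The main step is to show that $N$ atoms cannot match all Hermite coefficients of degree at most~$k$, once these outnumber the free parameters. Let
\[
  N_k:=e^{dh(k/d)}=\frac{(k+d)^{k+d}}{k^kd^d}\,.
\]
Stirling's formula gives $\binom{k+d}d\geq N_k/\sqrt{8d}$ (see~\cite[Chapter~10, Lemma~7]{MS77}).

\begin{lemma}\label{l:count}
If $k,N\in\N$ satisfy $\binom{k+d}d\geq200N(d+1)\ln(k+1)$, then $\cE_N\geq R(N_k)/2$.
\end{lemma}

For very large~$N$ the factor $\ln(k+1)$ would lead to a logarithmic loss. We avoid this by using many distant copies of one measure.

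\begin{lemma}\label{l:copies}
Let $p\in(1,\infty)$. If $N,J\geq1$ and $N'\geq0$ are integers with $2N\leq J(N'+1)$, then $\cE_N\geq\frac14J^{-1/q}\cE_{N'}$.
\end{lemma}

We first deduce the proposition from these lemmas.

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $N_*=\lceil N_{d^2}\rceil$.

\emph{Case I: $N\leq N_*$.}
Fix an absolute constant $A\in\N$ so large that
\[
  K:=1200\,d^{3/2}\ln(Ad^2+1)\leq\tfrac12A^{d/2}\qquad\text{for all }d\geq1\,.
\]
Since $h'(x)\geq1/(2x)$ for $x\geq1$, we have $N_{Ad^2}\geq A^{d/2}N_{d^2}\geq KN$. Hence the least~$k$ with $N_k\geq KN$ satisfies $1\leq k\leq Ad^2$, and Lemma~\ref{l:count} applies to it. Concavity of~$h$ gives $N_k/N_{k-1}\leq N_1\leq e(d+1)$, so that $N_k\leq e(d+1)KN\leq Cd^3N$. By Lemma~\ref{l:rate},
\[
  \cE_N\geq\frac{R(N_k)}2\geq\frac12\Big(\frac N{N_k}\Big)^{1/q}R(N)\geq\frac{R(N)}{Cd^3}\,.
\]

\emph{Case II: $N>N_*$.}
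Apply Lemma~\ref{l:copies} with $N'=N_*$ and $J=\lceil2N/N_*\rceil\leq3N/N_*$. Together with Case~I and Lemma~\ref{l:rate}, this yields
\[
  N^{1/q}\cE_N\geq\frac{N_*^{1/q}R(N_*)}{Cd^3}\geq\frac{B^d}{2Cd^3}\geq\frac{N^{1/q}R(N)}{2Cd^3}\,.\qedhere
\]
\end{proof}

\subsection{Counting sign patterns (Lemma~\ref{l:count})}
We use Warren's theorem~\cite[Theorem~3]{War68}. It states that $L$ real polynomials of degree at most~$\ell$ in $D\leq L$ variables realize at most $(4e\ell L/D)^D$ sign vectors in~$\{\pm1\}^L$. The bound persists if zero is counted as positive, as one sees by adding a small constant to every polynomial.

\begin{proof}[Proof of Lemma~\ref{l:count}]
Use the notation~\eqref{e:param} with $n=k/d$. For a finite signed measure~$u$, set
\[
  Tu:=\frac{g^{1/2}P_tu}{\norm g_r^{1/2}\norm{\varPhi_t}_p}\,.
\]
H\"older's inequality gives $\norm{Tu}_2\leq[u]_t$. Let $e_1,\dots,e_L$ be the orthonormal Hermite functions of degree at most~$k$, so that $L=\binom{k+d}d$, and let $\mathcal H$ be their span.

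We first find a unit vector $v\in\mathcal H$ such that
\begin{equation}\label{e:far}
  \norm{v-T\nu}_2\geq\tfrac12\qquad\text{for every }\nu\in\cA_{2N}\,.
\end{equation}
Completing the square shows that $\langle T\delta_y,e_j\rangle=e^{-c\abs y^2}\pi_j(y)$, where $\pi_j$ is a polynomial of degree at most~$k$, and $c$ does not depend on~$j$. Absorb the factor $e^{-c\abs y^2}$ into the weights of~$\nu$. Then the numbers $\langle T\nu,e_j\rangle$ are polynomials of degree at most $k+1$ in $D=2N(d+1)$ variables. So they realize at most $(4e(k+1)L/D)^D$ sign vectors.

A uniformly random $\varsigma\in\{\pm1\}^L$ differs from a given sign vector in fewer than $L/4$ places with probability at most~$e^{-L/8}$. By assumption $x=L/D\geq100\ln(k+1)$, and this implies $x/8>\ln(4e(k+1)x)$. Hence some~$\varsigma$ differs from every realized sign vector in at least $L/4$ places. The vector $v=L^{-1/2}\sum_j\varsigma_je_j$ satisfies~\eqref{e:far}.

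Next we write $v=Tu$ for a measure~$u$ of controlled total variation. Given $\phi\in L^2$, let $u_\phi$ be the image of the measure $(\tau/\pi)^{d/4}e^{-\tau\abs y^2/2}\phi(y)\,dy$ under $y\mapsto\lambda y$. By Cauchy--Schwarz, its total variation is at most~$\norm\phi_2$. By~\eqref{e:id2},
\[
  Tu_\phi=c_0M_{(\beta+b)/2}\,\phi\,,\quad\text{where}\quad
  c_0^2=\frac{(\tau/\pi)^{d/2}}{\lambda^d\norm g_r\norm{\varPhi_t}_p^2}\,.
\]
The operator $c_0M_{(\beta+b)/2}$ preserves~$\mathcal H$. By~\eqref{e:id3}, the square of its least eigenvalue on~$\mathcal H$ is
\[
  c_0^2\,e^{-(\beta+b)d(n+1/2)}=e^{-d\psi(n)-dh(n)}=R(N_k)^2\,.
\]
Thus $v=Tu_\phi$ for some~$\phi$ with $\norm\phi_2\leq1/R(N_k)$.

Write $u_\phi=c_+\mu_+-c_-\mu_-$, where $\mu_\pm$ are probability measures, $c_\pm\geq0$, and $c_++c_-\leq1/R(N_k)$. For any $\nu_\pm\in\cA_N$, applying~\eqref{e:far} to $c_+\nu_+-c_-\nu_-$ gives
\[
  \tfrac12\leq c_+[\nu_+-\mu_+]_t+c_-[\nu_--\mu_-]_t\,.
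\]
Taking the infimum over $\nu_\pm$ yields $\frac12\leq\cE_N/R(N_k)$.
\end{proof}

\subsection{Distant copies (Lemma~\ref{l:copies})}
Because the weights are unbounded, we have to show that distant atoms cannot help each other.

\begin{proof}[Proof of Lemma~\ref{l:copies}]
Take $t=1/4$. We claim that for every $\nu\in\cA_N$ and $x\in\R^d$,
\begin{equation}\label{e:decay}
  \abs{P_t\nu(x)}\leq2^Ne^{N^2}e^{-2\dist(x,\supp\nu)}\norm{P_t\nu}_\infty\,.
\end{equation}
We may assume that $x=0$, and that the atoms~$y_i$ of~$\nu$ are nonzero. The function $F(z)=e^{\abs z^2}P_t\nu(z)$ is a linear combination of the exponentials~$e^{2z\cdot y_i}$. The operators $S_iF(z)=e^{-2\abs{y_i}}F(z+y_i/\abs{y_i})$ commute, and $S_i$ fixes the $i$-th exponential. Hence $\prod_i(I-S_i)F=0$. Expanding the product and evaluating at~$0$ proves~\eqref{e:decay}.

Let $\mu_0$ be a probability measure, and let $\delta=\inf_{\nu\in\cA_{N'}}[\nu-\mu_0]_t\leq1$. For large~$\varrho$, choose points $z_1,\dots,z_J$ at mutual distance at least~$3^{N+2}\varrho$. Let $\mu_j$ be the translate of~$\mu_0$ by~$z_j$, and let $\mu=\frac1J\sum_j\mu_j$. Put $t'=td/(d+1)$. We will bound $[\nu-\mu]_{t'}$ from below for $\nu\in\cA_N$, and may assume that it is at most~$1$. Then
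\[
  \norm{P_t\nu}_\infty\leq K:=2\norm{\varPhi_{t'}}_p\norm{\varPhi_{t-t'}}_q\,.
\]
Below, $o(1)$ denotes a quantity that vanishes as $\varrho\to\infty$, uniformly over such~$\nu$.

For each~$j$ there is $\varrho_j\in\{\varrho,3\varrho,\dots,3^N\varrho\}$ such that the annulus $\varrho_j\leq\abs{y-z_j}<3\varrho_j$ contains no atom of~$\nu$. Let $\nu_j$ be the restriction of~$\nu$ to $\{\abs{y-z_j}<\varrho_j\}$, and let $\nu_j'=\nu-\nu_j$. Let $K'$ be the larger of $\norm{P_t\nu_j}_\infty$ and $\norm{P_t\nu_j'}_\infty$. Every point lies at distance at least~$\varrho$ from one of the two supports. So~\eqref{e:decay} gives $K'\leq K+o(1)K'$, and $K'\leq2K$ for large~$\varrho$.

The balls $\Omega_j=\{\abs{x-z_j}<2\varrho_j\}$ are disjoint. A second use of~\eqref{e:decay} shows that $\norm{P_t\nu_j'}_{L^p(\Omega_j)}$ and $\norm{P_t\nu_j}_{L^p(\Omega_j^c)}$ are~$o(1)$. The same holds for $\norm{P_t\mu_j}_{L^p(\Omega_j^c)}$, since $P_t\mu_0\in L^p$. Therefore
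\[
  \norm{P_t(\nu-\mu)}_{L^p(\Omega_j)}\geq\norm{P_t(\nu_j-\mu_j/J)}_p-o(1)\,.
\]
At least $J/2$ of the measures~$\nu_j$ have at most~$N'$ atoms. Summing over these gives $[\nu-\mu]_t\geq2^{-1/p}J^{-1/q}\delta-o(1)$. Finally, \eqref{e:PhiLp} implies $[u]_t\leq(t/t')^{d/2q}[u]_{t'}\leq\sqrt e\,[u]_{t'}$. As $2^{-1/p}e^{-1/2}>1/4$, the lemma follows by sending $\varrho\to\infty$ and taking the supremum over~$\mu_0$.
\end{proof}

\begin{remark}\label{r:smallProof}
Taking $N'=0$ and $J=2N$ gives $\cE_N\geq N^{-1/q}/8$ for every $p\in(1,\infty)$. The proof of the first inequality in~\eqref{e:scales} also works for all such~$p$. This proves the claim in Remark~\ref{r:small}.
\end{remark}

\subsection{The vertices of a cube (Theorem~\ref{t:cube})}
Here the counting argument is replaced by the classical fact that moment matrices of a measure with $N$ atoms have rank at most~$N$.

\begin{proof}[Proof of Theorem~\ref{t:cube}]
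Take $t=p/2$, so that $\varPhi_t^p$ is proportional to the standard Gaussian density, and $\varPhi_t(x-pz)/\varPhi_t(x)=e^{x\cdot z-p\abs z^2/2}$. For a finitely supported measure $u=\sum c_i\delta_{pz_i}$, let $\tilde u=\sum c_ie^{-(p-1)\abs{z_i}^2/2}\delta_{z_i}$. Bounding the Gaussian $L^p$ norm below by the $L^2$ norm gives
\[
  [u]_t^2\geq\iint e^{z\cdot z'}\,d\tilde u(z)\,d\tilde u(z')
  =\sum_{j\geq0}\frac1{j!}\abs[\Big]{\int z^{\otimes j}\,d\tilde u}^2\,.
\]

Let $\ell\leq d$ be the least integer with $L:=\binom\ell k\geq2N$. Then $\ell>k$, and $(\ell/k)^k\leq L\leq2(k+1)N$. For $k$-element sets $S,S'\subset\{1,\dots,\ell\}$, write $z_S=\prod_{i\in S}z_i$ and $H(u)_{S,S'}=\int z_Sz_{S'}\,d\tilde u$. Keeping only the term $j=2k$ above, we obtain
\[
  [u]_t^2\geq\frac{(k!)^2}{(2k)!}\norm{H(u)}_{\mathrm{HS}}^2\geq4^{-k}\norm{H(u)}_{\mathrm{HS}}^2\,.
\]

Let $\mu$ be uniform on $\{\pm pa\}^\ell\times\{0\}^{d-\ell}$, where $a^2=2k/(p\ell)$. Then $H(\mu)=e^{-k/q}a^{2k}I$. If $\nu\in\cA_N$, then $H(\nu)$ has a kernel of dimension at least $L-N\geq L/2$. Hence
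\[
  [\nu-\mu]_t^2\geq\frac1{(ep)^{2k}}\Big(\frac k\ell\Big)^{2k}\frac L2
  \geq\frac1{2L(ep)^{2k}}\geq\frac1{4(k+1)(ep)^{2k}N}\geq\frac1{4(4p)^{2k}N}\,.
\]
Now dilate so that $t$ becomes a scale~$s_i$ with $\omega_i=1$, and use Lemmas~\ref{l:scales} and~\ref{l:kappa}.
\end{proof}

\section{Upper bounds.}\label{s:upper}

In view of Lemma~\ref{l:scales}, the next result completes the proof of Theorem~\ref{t:general}.

\begin{proposition}\label{p:upper}
For every probability measure~$\mu$ and every $N\in\N$, there are points $y_1,\dots,y_N$ such that
\[
  \norm[\Big]{\frac1N\sum_{l=1}^N\delta_{y_l}-\mu}_*\leq6p^{3/2}\kappa R(N)\,.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{p:upper}}
We start from a very large sample and move its weights to $0$ or~$1/N$ by a martingale. The following lemma supplies a direction in which each move is cheap. Recall that $G(N)=NR(N)^2$.

\begin{lemma}\label{l:direction}
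Let $L\geq2$ and $y_1,\dots,y_L\in\R^d$. There is a nonzero $c\in\R^L$ such that $\sum_lc_l=0$ and
\[
  \norm[\Big]{\sum_lc_l\delta_{y_l}}_*^2\leq64p\kappa^2G(L)\abs c^2\,.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
An $L^p$-valued martingale with $Z_0=0$ satisfies
\begin{equation}\label{e:smooth}
  \E\norm{Z_k}^2\leq(p-1)\sum_{j\leq k}\E\norm{Z_j-Z_{j-1}}^2
\end{equation}
in the $L^p$ norm (see~\cite[Section~2]{Pin94}). Summing over scales, \eqref{e:smooth} also holds for~$\norm\cdot_*$. In particular, the empirical measure of $N'$ i.i.d.\ samples satisfies $\E\norm{\mu_{N'}-\mu}_*^2\leq4p\kappa/N'$. It therefore suffices to prove the proposition, with $\sqrt{32}$ in place of~$6$, when $\mu=\frac1{N'}\sum_{l=1}^{N'}\delta_{y_l}$ and $N'\geq N$.

We construct a martingale in the set $\{x\in[0,1]^{N'}:\sum x_l=N\}$, started at $x_l=N/N'$. Suppose the current point~$x$ has $L\geq1$ coordinates in~$(0,1)$. Then $L\geq2$, because the coordinates sum to an integer. Apply Lemma~\ref{l:direction} to the corresponding points, and extend~$c$ by zero. The line $x+\R c$ meets the cube in a segment with~$x$ in its interior. Let the next point~$x'$ be one of the two endpoints, chosen so that $\E x'=x$. Each step fixes at least one more coordinate. After at most~$N'$ steps we reach a point $x^*\in\{0,1\}^{N'}$ with exactly $N$ ones, and we set $\nu=\frac1N\sum x_l^*\delta_{y_l}$.

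Let $\Psi(x)=\sum_lx_l(1-x_l)$, and consider a single step, conditionally on the past. We have $0<\Psi(x)\leq\min(L,N)$, so Lemma~\ref{l:rate} gives $G(L)\leq G(N)(N/\Psi(x))^\theta$. Moreover, $\E\abs{x'-x}^2=\Psi(x)-\E\Psi(x')$. Since $s\mapsto s^{1-\theta}$ is concave and $1-\theta=2/p$,
\[
  G(L)\,\E\abs{x'-x}^2\leq\frac p2N^\theta G(N)\big(\Psi(x)^{1-\theta}-\E\Psi(x')^{1-\theta}\big)\,.
\]
The right side telescopes, and initially $\Psi\leq N$. By~\eqref{e:smooth} and Lemma~\ref{l:direction},
\[
  N^2\,\E\norm{\nu-\mu}_*^2\leq p\cdot64p\kappa^2\cdot\frac p2NG(N)=32p^3\kappa^2N^2R(N)^2\,.\qedhere
\]
\end{proof}

\subsection{Finding a direction (Lemma~\ref{l:direction})}
Write $\norm A_{S_m}=(\Tr\abs A^m)^{1/m}$ for the Schatten norm of an operator. We need to know that the Gaussian weight~$g$, which produced the lower bound, is the worst possible weight. This is the content of the next lemma, whose proof is in Section~\ref{s:schatten}.

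\begin{lemma}\label{l:schatten}
Let $n>0$, use the notation~\eqref{e:param}, and put $m=b/\beta$. For every nonnegative $w\in L^r(\R^d)$, the operator $P_\sigma wP_\sigma$ on~$L^2(\R^d)$ satisfies
\[
  \norm{P_\sigma wP_\sigma}_{S_m}\leq\frac{(\Tr M_b)^{1/m}}{\norm g_r}\norm w_r\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:direction}]
For $t>0$, let $f_t\colon\R^d\to\R^L$ have components $\varPhi_t(\cdot-y_l)/\norm{\varPhi_t}_p$. Then $[\sum c_l\delta_{y_l}]_t=\norm{c\cdot f_t}_p$.

\emph{Step 1: One weight.}
Let $j\geq0$ be an integer, $w\geq0$ and $\norm w_r\leq1$. We claim that there is an orthogonal projection~$\Pi$ on~$\R^L$, whose kernel has dimension at most~$j$, such that
\begin{equation}\label{e:width}
  \int w\abs{\Pi f_t}^2\,dx\leq L\,G(j+1)\,.
\end{equation}
For $j=0$ this is H\"older's inequality. For $j\geq1$, choose~$n$ with $e^{dh(n)}=j+1$. By dilation we may assume that $t$ is given by~\eqref{e:param}. By Lemma~\ref{l:schatten} and~\eqref{e:id1}, the $(j+1)$-th largest eigenvalue of $A=P_\sigma wP_\sigma$ is at most
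\[
  \frac1{\norm g_r}\Big(\frac{\Tr M_b}{j+1}\Big)^{1/m}=\frac{e^{-\beta d(n+1/2)}}{\norm g_r}\,.
\]
Define $V\colon\R^L\to L^2$ by $Vc=\sum_lc_l\varPhi_{t-\sigma}(\cdot-y_l)/\norm{\varPhi_t}_p$, so that $\int w(c\cdot f_t)^2=\langle Vc,AVc\rangle$. Let $\Pi$ project onto the space of those~$c$ for which $Vc$ is orthogonal to the first $j$ eigenfunctions of~$A$. Summing over an orthonormal basis of this space and using~\eqref{e:id3}, we find
\[
  \int w\abs{\Pi f_t}^2\,dx\leq\frac{e^{-\beta d(n+1/2)}}{\norm g_r}\norm V_{\mathrm{HS}}^2=Le^{-d\psi(n)}=L\,G(j+1)\,.
\]

\emph{Step 2: One scale.}
The symmetric matrices~$U$ with $0\leq U\leq I$ and $\Tr(I-U)\leq j$ form a compact convex set, and $\int w\,(f_t\cdot Uf_t)\,dx$ is continuous and bilinear in~$(w,U)$. By~\eqref{e:width} and the minimax theorem, one such~$U$ satisfies $\norm{f_t\cdot Uf_t}_{p/2}\leq L\,G(j+1)$. Let $\mathcal V(t,j)$ be the span of its eigenvectors with eigenvalue at least~$1/2$. This space has codimension at most~$2j$.

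Let $c$ be a standard Gaussian vector in any subspace of~$\mathcal V(t,j)$. Its covariance is at most~$2U$. Since a centered Gaussian variable~$Z$ satisfies $(\E\abs Z^p)^{2/p}\leq p\,\E Z^2$, we get
\begin{equation}\label{e:gauss}
  \E\norm{c\cdot f_t}_p^2\leq\big(\E\norm{c\cdot f_t}_p^p\big)^{2/p}\leq2pL\,G(j+1)\,.
\end{equation}

\emph{Step 3: All scales.}
Let $j_i=\lfloor L\omega_i/(8\kappa)\rfloor$. Let $\mathcal V$ be the intersection of all the spaces $\mathcal V(s_i,j_i)$ with the hyperplane $\{\sum c_l=0\}$. Then $\dim\mathcal V\geq3L/4-1\geq L/4$. Since $j_i+1\leq L$, Lemma~\ref{l:rate} gives $G(j_i+1)\leq8\kappa G(L)/\omega_i$. If $c$ is a standard Gaussian vector in~$\mathcal V$, then~\eqref{e:gauss} yields
\[
  \E\norm[\Big]{\sum_lc_l\delta_{y_l}}_*^2\leq16p\kappa L\,G(L)\sum_i\omega_i\leq64p\kappa^2G(L)\,\E\abs c^2\,.
\]
As $c\neq0$ almost surely, some realization has the required properties.
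\end{proof}

\section{A sharp Schatten norm bound (Lemma~\ref{l:schatten}).}\label{s:schatten}

We use two known facts. The first is the Araki--Lieb--Thirring inequality~\cite{Ara90}: for bounded operators $X,Y\geq0$ and $m\geq1$,
\begin{equation}\label{e:ALT}
  \Tr(Y^{1/2}XY^{1/2})^m\leq\Tr(Y^{m/2}X^mY^{m/2})\,.
\end{equation}
The second is that $S_m$ and $L^m$ are uniformly smooth for $1<m<\infty$ (see~\cite{BCL94}). In particular, their norms are continuously Fr\'echet differentiable away from the origin.

\begin{proof}[Proof of Lemma~\ref{l:schatten}]
Convexity of $\artanh$ gives $m>r>1$. Write $M=M_\beta$, so that $M^m=M_b$. Let $\gamma$ be the probability measure with density proportional to $e^{-\tau\abs x^2}$. This density is proportional both to~$g^r$ and, by~\eqref{e:mehler}, to~$M_b(x,x)$. Let $J=g^{1/2}P_\sigma$, so that $JJ^*=M$ by~\eqref{e:id1}, and define
\[
  \cN(f):=\frac{\norm{P_\sigma(fg)P_\sigma}_{S_m}}{\norm M_{S_m}}\,.
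\]
Substituting $w=fg$, we need to prove
\begin{equation}\label{e:hyper}
  \cN(f)\leq\norm f_{L^r(\gamma)}\qquad\text{for }f\geq0\,.
\end{equation}

The operator norm of $P_\sigma wP_\sigma$ is at most $\norm{P_\sigma}_{L^2\to L^p}^2\norm w_r$, and the $S_m$ norm is lower semicontinuous under convergence in operator norm. It is thus enough to prove~\eqref{e:hyper} for $f$ in one of the classes
\[
  \mathcal F_K:=\{f\in C^2(\R^d):1/K\leq f\leq K,\ \abs{\nabla f}\leq K,\ \abs{\nabla^2f}\leq K\}\,.
\]
For bounded $f\geq0$, the operators $J^*fJ$, $f^{1/2}Mf^{1/2}$ and $M^{1/2}fM^{1/2}$ have the same nonzero eigenvalues. So~\eqref{e:ALT} gives the weaker bound
\begin{equation}\label{e:weak}
  \cN(f)\leq\norm f_{L^m(\gamma)}\,.
\end{equation}
By splitting into positive and negative parts and approximating, it follows that $f\mapsto P_\sigma(fg)P_\sigma$ is a bounded linear map from real $L^m(\gamma)$ to~$S_m$.

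\emph{Step 1: Slowly varying functions.}
The function $\mathcal D(f)=\cN(f)-\norm f_{L^r(\gamma)}$ is continuously differentiable near the constant~$1$ in~$L^m(\gamma)$. The derivative of~$\cN$ at~$1$ in a bounded direction~$k$ is
\[
  \frac{\Tr\big((J^*J)^{m-1}J^*kJ\big)}{\Tr M^m}=\frac{\Tr(kM^m)}{\Tr M^m}=\int k\,d\gamma\,.
\]
Hence $\mathcal D'(1)=0$. Also, $\mathcal D$ vanishes on every exponential~$e^{\xi\cdot y}$. Indeed, $ge^{\xi\cdot y}$ is a constant times a translate of~$g$, and both terms of~$\mathcal D$ equal that constant.

Given $f\in\mathcal F_K$, $z\in\R^d$ and small $\delta>0$, let
\[
  v(y)=\frac{f(z+\delta y)}{f(z)}\,,\qquad v_0(y)=\exp\big(\delta y\cdot\nabla\ln f(z)\big)\,.
\]
By Taylor's theorem, $v_0-1=O(\delta)$ and $v-v_0=O(\delta^2)$ in~$L^m(\gamma)$. The mean value theorem now gives $\mathcal D(v)=\mathcal D(v)-\mathcal D(v_0)=o(\delta^2)$. Therefore
\begin{equation}\label{e:local}
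  \cN\big(f(z+\delta\,\cdot)\big)\leq(1+o(\delta^2))\norm{f(z+\delta\,\cdot)}_{L^r(\gamma)}\,,
\end{equation}
uniformly in $z\in\R^d$ and $f\in\mathcal F_K$.

\emph{Step 2: Tensorization.}
Let $F$ on~$\R^{2d}$ and $u$ on~$\R^d$ be bounded Lipschitz functions with positive infima. Suppose that $\cN(F(x,\cdot))\leq u(x)$ for all~$x$. We claim that
\begin{equation}\label{e:tensor}
  \norm{F^{1/2}(M\otimes M)F^{1/2}}_{S_m}\leq\cN(u)\norm M_{S_m}^2\,.
\end{equation}
Let $X=u^{1/2}Mu^{1/2}$ and $Y(x)=M^{1/2}F(x,\cdot)M^{1/2}/u(x)$. The assumption says that $\Tr Y(x)^m\leq\Tr M^m$. Regard $Y$ as a multiplication operator on $L^2(\R^d;L^2(\R^d))$. Then
\[
  (M\otimes M)^{1/2}F(M\otimes M)^{1/2}=(M^{1/2}u^{1/2}\otimes I)\,Y\,(u^{1/2}M^{1/2}\otimes I)\,.
\]
Thus the operator in~\eqref{e:tensor} has the same nonzero eigenvalues as $Y^{1/2}(X\otimes I)Y^{1/2}$. By~\eqref{e:ALT}, the trace of its $m$-th power is at most
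\begin{align*}
  \norm{Y^{m/2}(X^{m/2}\otimes I)}_{\mathrm{HS}}^2
  &=\iint\abs{X^{m/2}(x,x')}^2\,\Tr Y(x)^m\,dx\,dx'\\
  &\leq\Tr X^m\,\Tr M^m\,,
\end{align*}
where $X^{m/2}(x,x')$ is the kernel of the Hilbert--Schmidt operator~$X^{m/2}$. This proves~\eqref{e:tensor}.

\emph{Step 3: Monotonicity.}
For $f\in\mathcal F_K$ and $s\geq0$, let
\[
  f_s(x):=\norm[\big]{f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,\cdot\big)}_{L^r(\gamma)}\,.
\]
That is, $f_s^r$ is the Ornstein--Uhlenbeck evolution of~$f^r$. All the functions $f_s$ lie in a single class~$\mathcal F_{K'}$. For small $\eta>0$, put $\delta=\sqrt{1-e^{-2\eta}}$ and $F(x,y)=f_s(e^{-\eta}x+\delta y)$. By~\eqref{e:local} and the semigroup property,
\[
  \cN(F(x,\cdot))\leq(1+o(\eta))f_{s+\eta}(x)\,,
\]
uniformly in $x$ and~$s$.

On the other hand, $F$ is obtained from $f_s\otimes1$ by a rotation of~$\R^{2d}$, and rotations commute with $M\otimes M$. So the left side of~\eqref{e:tensor} equals $\cN(f_s)\norm M_{S_m}^2$. We conclude that $\cN(f_s)\leq(1+o(\eta))\cN(f_{s+\eta})$. Iterating and sending $\eta\to0$ gives $\cN(f)\leq\cN(f_s)$ for all~$s$. Finally, $f_s$ converges boundedly to the constant $\norm f_{L^r(\gamma)}$ as $s\to\infty$. Applying~\eqref{e:weak} to~$f_s$ yields~\eqref{e:hyper}.
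\end{proof}

\appendix
\section{The rate function and Gaussian computations.}

\subsection{The number of scales (Lemma~\ref{l:kappa})}
\begin{proof}
Let $D=d/(q\alpha)$ and $t_i=e^{-i/\alpha}$. Treating $i$ as a real variable, \eqref{e:PhiLp} gives
\[
  \frac{d}{di}\ln\omega_i=\frac12\Big(\frac{Dt_i}{t_i+\e}-1\Big)\,.
\]
We use $\omega_i\leq1$ for $i\in\N$, and the bound $\sum_{j\geq0}e^{-cj}\leq1+1/c$. If $D<1$, the derivative is at most $-(1-D)/2$. So $\kappa\leq3/(1-D)$, as claimed.

Now suppose $\alpha\leq d/q-1$, so that $D-1\geq1/\alpha$. Where $t_i\leq\e/(2D)$, the derivative is at most~$-1/4$, and these indices contribute at most~$5$ to~$\kappa$. Where $t_i\geq2D\e/(D-1)$, it is at least $(D-1)/4$, and these indices contribute at most $1+4\alpha$. The number of remaining indices is at most
\[
  1+\alpha\ln(4D)+\alpha\ln\frac D{D-1}\leq1+4d+\alpha^2\,.
\]
Since $\alpha\leq d$, the total is at most~$16d^2$.
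\end{proof}

\subsection{The rate function (Lemma~\ref{l:rate})}
\begin{proof}
Integration gives
\begin{equation}\label{e:closed}
  e^{-h(n)}=\frac{n^n}{(n+1)^{n+1}}\,,\qquad
  e^{-\psi(n)}=B^2\,\frac{(n+1/p)^{n+1/p}}{(n+1/q)^{n+1/q}}\,.
\end{equation}
If $N=e^{dh(n)}$, then $G(N)=e^{-d\psi(n)}$ and $N^\theta G(N)=e^{d(\theta h(n)-\psi(n))}$. The first of these is decreasing. With $\tau=1/(2n+1)$, we have
\[
  0<\theta h'(n)-\psi'(n)=2\theta\artanh\tau-2\artanh(\theta\tau)\leq2(\artanh\tau-\tau)\,.
\]
So $\theta h-\psi$ is strictly increasing, and by~\eqref{e:closed} its limit is~$2\ln B$. For $n\geq1$ the right side is at most~$\tau^3$. Hence $\theta h(d)-\psi(d)\geq2\ln B-\frac14(2d+1)^{-2}$, which gives the stated lower bound. Finally, $\Lambda'(h(n))=\psi'(n)/(2h'(n))\to0$ as $n\to0$.
\end{proof}

\subsection{Identities for the Mehler kernel (Lemma~\ref{l:identities})}
\begin{proof}
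The identity $t-\sigma=qt/2$ follows from $1+\theta=2/q$. Since $\tanh(\beta/2)=\theta\tau$, we have $\sinh\beta=4\sigma$, and~\eqref{e:mehler} gives the first part of~\eqref{e:id1}. The second part follows from $\Tr M_b=e^{-bd/2}(1-e^{-b})^{-d}$, $e^{-b}=n/(n+1)$ and~\eqref{e:closed}.

For $\beta'=(\beta+b)/2$, the addition formulas give
\[
  \sinh\beta'=\frac{2t}\lambda\,,\qquad
  \coth\beta'=\frac{1+\theta\tau^2}{(1+\theta)\tau}=\theta\tau+\frac1{2t}=\tau+\frac{\lambda^2}{2t}\,.
\]
Substituting these in~\eqref{e:mehler} proves~\eqref{e:id2}.

Finally, we have $\norm g_r=(\pi/\tau)^{\theta d/2}$, $\norm{\varPhi_{t-\sigma}}_2^2=(4\pi qt)^{-d/2}$, and
\[
  4qt\tau=\frac1{(n+1/p)(n+1/q)}\,,\qquad\frac{4qt\tau}{\lambda^2}=\frac1{n(n+1)}\,.
\]
By~\eqref{e:PhiLp}, the $d$-th roots of the two left sides in~\eqref{e:id3} are
\[
  B^2(4qt\tau)^{\theta/2}\Big(\frac{n+1/p}{n+1/q}\Big)^{n+1/2}
  \qquad\text{and}\qquad
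  \frac{\sqrt{4qt\tau}}\lambda\Big(\frac n{n+1}\Big)^{n+1/2}\,.
\]
These equal $e^{-\psi(n)}$ and $e^{-h(n)}$ respectively, by~\eqref{e:closed}.
\end{proof}

\end{document}
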